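# Cluster Decomposition Beyond the Cheeger Bound Using Layered Modal Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of placing barriers on a fraction $\delta$ of the edges of an arbitrary $n$-vertex graph so that every resulting cluster is strongly connected. The classical answer, from expander decomposition and Cheeger's inequality, gives clusters with spectral gap $\Omega(\delta^2/\log^2 n)$. We show that this bound is not optimal: every weighted graph, with no restriction on degrees, admits clusters with gap $\Omega(\delta^2/\log^{1.99}n)$. The proof tracks squared gradients of modes instead of discrete cuts, and rounds off the corners where successive barriers meet. For bounded degree and fixed $\delta$, a second construction gives clusters on which diffusion reaches equilibrium in time $\log n\,(\log\log n)^{O(1)}$. This is optimal up to the doubly logarithmic factor.

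## I. Introduction

We consider diffusion on a graph in which only a small fraction of the edges may be restricted. Zhang, Sadler, Blum and Bhattacharya [21] select these edges using a *resistance*, obtained by summing the squared gradients of low Laplacian modes. Their guarantees assume that the graph already consists of well-defined clusters. We ask what can be achieved without that assumption. How strongly connected can the clusters be made, in every graph, with a given barrier budget?

### A. Related Work

Repeatedly removing sparse cuts deletes a fraction $\delta$ of the edges and leaves clusters of conductance $\Omega(\delta/\log n)$ [7], [9]. For constant $\delta$ this is optimal [1], and it is nearly optimal even for very sparse graphs [16]. Cheeger's inequality then gives spectral gap $\Omega(\delta^2/\log^2 n)$. This is the form used in spectral sparsification [19] and for unique games [20], and we know of no earlier improvement of it for general graphs. For constant $\delta$ it gives mixing time $O(\log^3 n)$, which average conductance [14] improves to $O(\log^2 n)$.

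Bansal, Jambulapati and Saranurak [4] obtain almost optimal decompositions for cut and flow expansion in polynomial time, but passing to eigenvalues still loses a square. Higher-order Cheeger inequalities [12], [13] control the boundaries of clusters rather than their internal connectivity.

The geometric idea closest to ours is that rounded cells can tile Euclidean space with less surface than cubes [2], [10]. There the coordinates are given in advance. Here each coordinate is a mode that exists only after the previous cuts have been made.

### B. Contributions and Overview of Paper

Theorem 1 lowers the exponent of $\log n$ from $2$ to $1.99$ for all weighted graphs, while keeping the optimal factor $\delta^2$. Theorem 2 and Proposition 7 determine, for bounded degree, the best possible mixing time of the clusters up to a power of $\log\log n$. Both are existence results, and we do not claim efficient algorithms.

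Section II fixes notation. Section III treats arbitrary weighted graphs and Section IV treats bounded degree. Section V gives the consequences for transmission, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

Let $G=(V,E)$ have $n\ge2$ vertices, positive edge weights $w_e$ and Laplacian $L$, and let $0<\delta\le1$. Isolated vertices can be made clusters of their own, so we assume the weighted degrees $D_x$ are positive. For $S\subseteq V$, let $\mathrm{vol}(S)=\sum_{x\in S}D_x$, and let $\partial(S)$ be the total weight of the edges leaving $S$. Put
$$\mathcal E_S(g)=\sum_{xy\in E,\ x,y\in S}w_{xy}(g(x)-g(y))^2,\qquad \mathcal E=\mathcal E_V,\qquad \|g\|^2=\sum_xg(x)^2 .$$

**Definition 1** [*$\gamma$-cluster*]. A nonempty set $S$ is a $\gamma$-cluster if every $g:S\to\mathbb R$ satisfies
$$\mathcal E_S(g)\ge\gamma\min_c\sum_{x\in S}D_x(g(x)-c)^2 .$$

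Single vertices are $\gamma$-clusters. For any other $\gamma$-cluster, the normalized Laplacian of the induced graph $G[S]$ has Fiedler value (spectral gap) at least $\gamma$.

*Carving.* To build a partition it suffices to find, in every nonempty induced subgraph, one cluster with small boundary in that subgraph. We remove it and repeat, charging each cut edge to the first cluster that meets it. In such a step $G$, $V$, $L$ and $\partial$ refer to the induced subgraph, while $D_x$ and $n$ keep their original values.

For unweighted graphs of maximum degree at most $\Delta$ we use three standard facts.

1. Let $\lambda(T)$ be the minimum of $\mathcal E(g)/\|g\|^2$ over nonzero $g$ supported in $T$. If $\partial(X)\ge\phi|X|$ for all $X\subseteq T$, then $\lambda(T)\ge\phi^2/(2\Delta)$. This is Cheeger's inequality [5].

2. Put $\mathcal E^f(\chi)=\sum_{xy\in E}f(x)f(y)(\chi(x)-\chi(y))^2$. Expanding edge by edge gives the ground-state identity
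$$\mathcal E(f\chi)=\sum_x\chi(x)^2f(x)(Lf)(x)+\mathcal E^f(\chi).\tag{1}$$

3. *Tree splitting.* A tree with vertex masses in $[0,m]$ and total mass at least $M$ splits into subtrees with masses in $[M,\,m+(\Delta+1)M]$. To see this, root the tree and repeatedly detach a minimal descendant subtree of mass at least $M$. Join any leftover to the last one detached.

## III. Layered Barriers for Arbitrary Weighted Graphs

### A. Qualitative Description

A set that is not a $\gamma$-cluster has a slow mode, and cutting along a level set costs about $\sqrt\gamma$ per unit volume. The classical argument pays this $\log n$ times. If we regard the successive modes as coordinates, its clusters are boxes.

A ball would cost only $\sqrt{\gamma\log n}$. However, the gradient of each mode is controlled only on average over the current box, and a ball occupies an exponentially small part of that box.

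We therefore remove only the corners. A chamfer of size $b$ gives a saving of order $b$, while discarding volume of order $b^2$. The result is an object of the same kind, so the saving can be repeated at every dyadic scale.

### B. Theoretical Foundation

*1) Layered covers.* View each edge as its own copy of $[0,1]$. A *depth function* $d$ on a possibly empty set $S\subseteq V$ consists of a value $d(x)\in[0,1]$ for each $x\in S$, and a Lipschitz $[0,1]$-valued function on every edge of $G$. The edge functions must agree with $d(x)$ at endpoints $x\in S$. The *cell* of $d$ is $S_d=\{x\in S:d(x)>0\}$.

A prime denotes differentiation along an edge. A *test function* is a bounded Borel function vanishing outside $(0,1]$.

**Definition 2** [*Layered cover*]. A layered cover of $S$ with cost $I$ is a finite measure $\nu$ on depth functions on $S$, together with *resistances* $r_e\ge0$, such that:

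- **(L1)** At every point $p$, whether a vertex of $S$ or a point of an edge, $\int a(d(p))\,d\nu=\int_0^1a$ for all test functions $a$.
- **(L2)** At almost every point $p$ of each edge $e$, $\int a(d(p))\,d'(p)^2\,d\nu\le r_e\int_0^1a$ for all test functions $a\ge0$.
- **(L3)** $\sum_ew_er_e\le I\,\mathrm{vol}(S)$.

Thus the depth of each point is uniformly distributed, and $r_e$ bounds the mean squared gradient at every depth.

**Proposition 1.** *A layered cover of $S$ with cost $I$ has the following properties.*

(i) *At almost every point $p$ of each edge, $\int a(d(p))\,d'(p)\,d\nu=0$ for all test functions $a$.*

(ii) $\int\mathrm{vol}(S_d)\,d\nu=\mathrm{vol}(S)$ *and* $\int\partial(S_d)\,d\nu\le\partial(S)+\sqrt I\,\mathrm{vol}(S)$.

*Proof.* See Appendix A. ∎

**Proposition 2.** *For any $\gamma>0$, every $S\subseteq V$ has a layered cover with cost $64\gamma$ in which each cell is a $\gamma$-cluster or has at most $|S|/2$ vertices.*

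*Proof.* See Appendix B. ∎

*2) Chamfered composition.* Put $b=1/32$ and
$$\sigma(u,v)=\min\Big\{u,\ v,\ \frac{u+v}2-b\Big\}.$$
For $t\ge0$, let $Q(t)$ be the area of $\{\sigma>t\}\cap[0,1]^2$. Set $Z=Q(0)=1-2b^2$ and $T(t)=1-Q(t)/Z$.

Suppose a layered cover $\nu_S$ has been fixed for every $S\subseteq V$. Take $d_1$ from $\nu_S$, and then $d_2$ from the cover of the cell $S_{d_1}$. Define
$$d=T\big(\sigma(d_1,d_2)_+\big),\tag{2}$$
with $d=0$ at the vertices of $S\setminus S_{d_1}$. This is a depth function on $S$, and its cell is contained in the cell of $d_2$. The *composed cover* gives it the measure $Z^{-1}\,d\nu_S(d_1)\,d\nu_{S_{d_1}}(d_2)$.

**Proposition 3.** *If every $\nu_S$ has cost $I$, then every composed cover is a layered cover with cost $(4-2b)Z^{-2}I$.*

*Proof.* See Appendix C. ∎

*3) The decomposition.*

**Theorem 1.** *Every weighted graph on $n\ge2$ vertices has a partition into $\gamma$-clusters, with*
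$$\gamma=\frac{\delta^2}{2^{14}(\log_2n)^{1.99}},$$
*such that the inter-cluster edges carry at most a fraction $\delta$ of the total weight.*

*Proof.* By carving, it suffices to find one $\gamma$-cluster with $\partial(S)\le\frac\delta2\mathrm{vol}(S)$. Suppose there is none.

Start with the covers of Proposition 2 and compose $k$ times. This gives covers $\nu^k_S$ with cost $I_k=64\gamma\,((4-2b)Z^{-2})^k$.

Attach a count $F$ to each depth function. At level $0$, put $F=0$ if $|S_d|\le|S|/2$ and $F=1$ otherwise. In (2), add the counts of $d_1$ and $d_2$. By induction, at level $k$,
$$|S_d|\le2^{F-2^k}|S|.\tag{3}$$

Let $X_k(S)=2^{-k}\int F\,\mathrm{vol}(S_d)\,d\nu_S^k$. We claim that
$$\tfrac\delta2X_k(S)\le Z^{-k}\big(\partial(S)+\sqrt{I_k}\,\mathrm{vol}(S)\big).\tag{4}$$
For $k=0$, a cell with $F=1$ is a $\gamma$-cluster, so $\frac\delta2\mathrm{vol}(S_d)\le\partial(S_d)$. Proposition 1(ii) then gives (4).

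For the inductive step, the composed cell lies in the cell of $d_2$, so
$$X_{k+1}(S)\le\frac1{2Z}\Big(X_k(S)+\int X_k(S_{d_1})\,d\nu_S^k\Big).$$
By (4) and Proposition 1(ii),
$$\tfrac\delta2X_{k+1}(S)\le Z^{-k-1}\big(\partial(S)+\tfrac32\sqrt{I_k}\,\mathrm{vol}(S)\big).$$
Since $\frac32\sqrt{I_k}\le\sqrt{I_{k+1}}$, the claim follows.

Now take $S=V$, and choose $k$ with $2\log_2n\le2^k<4\log_2n$. By (3), every nonempty cell has $F\ge2^{k-1}$. Hence $X_k(V)\ge\mathrm{vol}(V)/2$. Also
$$(4-2b)Z^{-4}=\tfrac{63}{16}\big(\tfrac{512}{511}\big)^4<3.97<2^{1.99}.$$
As $\partial(V)=0$, inequality (4) yields
$$\frac{\delta^2}{16}\le Z^{-2k}I_k\le64\gamma\,2^{1.99k}<1024\,\gamma\,(\log_2n)^{1.99}=\frac{\delta^2}{16},$$
a contradiction. ∎

*Remarks on Theorem 1:*

i. With $b=0$ the cost is multiplied by exactly $4$ at each level, and the proof gives the classical exponent $2$. We have not optimized the chamfer.

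ii. A long cycle shows that the factor $\delta^2$ is necessary. The hypercube shows that the exponent of $\log n$ cannot be below $1$ [1].

## IV. Flat Modes and Relays for Bounded Degree

### A. Qualitative Description

A set minimizing $\lambda(U)+\gamma\ln|U|$ is very well connected once its edges are reweighted by its lowest mode. Unfortunately, that mode may vary by a power of $n$, so the reweighted graph need not resemble a cluster.

We first flatten the mode. We then keep a high level set as a *core*, and replace the rest of the support by a sparse system of *relay* paths. The relays have so few vertices that their boundary is affordable.

### B. Theoretical Foundation

In this section $G$ is unweighted with maximum degree at most $\Delta$. For a sufficiently large absolute constant $C_0$, put
$$N=\ln(n+20),\quad h=\lceil C_0\Delta\delta^{-1}\ln N\rceil,\quad\gamma=\frac1{h^6N},\quad\kappa=e^{-h^2},\quad K=e^{h^3}.$$
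We freely bound fixed multiples of $\Delta/\delta$ and of $\ln N$ by $h$.

**Proposition 4** [*Flat mode*]. *There are a number $0<\lambda\le5h^{-6}$ and a function $f:V\to[0,1]$, with nonempty support $U$, such that:*

(i) $f^2\ge\kappa/\Delta$ *on* $U$, *and* $|\{f=1\}|\ge\kappa|U|$;

(ii) $0\le Lf\le\lambda f$ *on* $U$;

(iii) *if $s\ge\ln2$ and $\chi:U\to\mathbb R$ has $|\mathrm{supp}\,\chi|\le e^{-s}|U|$, then $\mathcal E^f(\chi)\ge\frac{\gamma s}2\|f\chi\|^2$.*

*Proof.* See Appendix D. ∎

The main case is the one in which small sets expand:
$$\partial(X)>\tfrac\delta2|X|\quad\text{whenever }0<|X|\le K.\tag{5}$$

**Proposition 5** [*Core*]. *Assume (5).*

(i) *There is $A\subseteq\{f>1/2\}$ with $|A|\ge\kappa|U|/2$ and $\partial(A)\le\delta|A|/2$, such that every component of $G[A]$ has more than $K$ vertices.*

(ii) *Every ball of radius $h^6$ in $G[U]$ has more than $K$ vertices.*

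*Proof.* See Appendix E. ∎

By tree splitting, divide $A$ into connected *blocks* with sizes in $[h^8,3\Delta h^8]$. Choose one *terminal* in each block. Let $A_0$ be the set of terminals and $k=|A_0|$. Then $k\le|A|/h^8$ and $|U|\le e^{2h^2}k$.

Let $\Theta$ be the set of edge weights $\theta$ on $G[U]$ with $0\le\theta_{xy}\le f(x)f(y)$ and $\sum_e\theta_e\le k$. Write $\mathcal E^\theta$ for the energy with these weights, and define vertex masses
$$m_\theta(x)=\mathbf 1_{A_0}(x)+\frac k{|U|}f(x)^2+\sum_{e\ni x}\theta_e .$$
Since $Lf\ge0$ on $U$, we have $\sum_{y\sim x}f(y)\le\Delta f(x)$ there. Therefore
$$e^{-4h^2}\le m_\theta(x)\le(\Delta+5)f(x)^2,\qquad\sum_{x\in U}m_\theta(x)\le4k.\tag{6}$$

**Proposition 6** [*Relay weights*]. *Assume (5). There is $\theta\in\Theta$ such that, for all $s\ge\ln2$ and all $g:U\to\mathbb R$ with $|\mathrm{supp}\,g|\le e^{-s}|U|$,*
$$\sum_xm_\theta(x)g(x)^2\le\frac{h^{13}N}s\,\mathcal E^\theta(g).$$

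*Proof.* See Appendix F. ∎

**Theorem 2.** *Every graph with $n\ge2$ vertices and maximum degree at most $\Delta$ has a partition with at most $\delta n$ inter-cluster edges and the following property. For each part $S$, and each nonzero $g:S\to\mathbb R$ with $|\mathrm{supp}\,g|\le|S|/2$,*
$$\mathcal E_S(g)\ge\gamma_*\ln\Big(\frac{|S|}{|\mathrm{supp}\,g|}\Big)\|g\|^2,\qquad\gamma_*=\frac1{h^{35}N}.\tag{7}$$

*Proof.* See Appendix G. ∎

## V. Inter-cluster Transmission Control

As in [21], transmission follows $\dot{\mathbf x}=-L^B\mathbf x$, where $L^B$ is the Laplacian after the barriers are applied. Take the partition of Theorem 2. Give weight $\epsilon_B$ to its inter-cluster edges and weight $1$ to all others. Let $L_S$ be the Laplacian of a part $G[S]$.

**Proposition 7.** *Let $0<\epsilon<1$ and $t\ge\frac2{\gamma_*}\ln\frac{8\log_2n}\epsilon$. Then every entry of $e^{-tL_S}$ lies between $(1-\epsilon)/|S|$ and $(1+\epsilon)/|S|$. For each source $x\in S$, the vector $e^{-tL^B}\mathbf 1_x$ is within $\ell_1$-distance $\epsilon+2\Delta\epsilon_Bt$ of the uniform distribution on $S$.*

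*Proof.* We follow the spectral profile argument of [6]. Splitting a function at its median and applying (7) shows that $L_S$ has Fiedler value at least $\gamma_*\ln2$.

Let $u=|S|e^{-\tau L_S}\mathbf 1_x$, which has mean $1$ under the uniform distribution on $S$. Its variance $v(\tau)$ satisfies $v(0)<n$ and $v'=-2\mathcal E_S(u)/|S|$.

While $v\ge8$, the function $g=(u-v/4)_+$ is supported on at most a fraction $4/v$ of $S$. Also $g^2\ge u^2-uv/2$, so $g^2$ has mean at least $v/2$. Since $\mathcal E_S(g)\le\mathcal E_S(u)$, inequality (7) gives
$$v'\le-\gamma_*v\ln(v/4).$$
Hence $v\le8$ by time $\gamma_*^{-1}\ln\log_2n$. The Fiedler bound gives $v'\le-\gamma_*v$ throughout, so $v(t/2)\le\epsilon$ for every source. The semigroup property and Cauchy–Schwarz now give the first claim.

The operator $L^B$ differs from the direct sum of the $L_S$ by at most $2\Delta\epsilon_B$ in $\ell_1$ operator norm. Both generate $\ell_1$ contractions, so Duhamel's formula gives the second claim. ∎

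*Remarks on Proposition 7:*

i. For fixed $\Delta$, $\delta$ and $\epsilon$, every cluster mixes in time $\log n\,(\log\log n)^{O(1)}$. The logarithm in (7) is essential here. The corresponding Fiedler bound alone would give a time longer by a factor of about $\log n$.

ii. Time $\Omega(\log n)$ is necessary. In a bounded-degree expander with $\delta$ small, some cluster has more than $n/2$ vertices. The diagonal entries of $e^{-tL_S}$ are at least $e^{-\Delta t}$, which forces $t\ge\Delta^{-1}\ln(n/4)$.

## VI. Conclusion

Cheeger's inequality is tight for individual graphs, and expander decomposition is tight for conductance. We have shown that their combination is not tight, even for arbitrary weighted graphs. For bounded degree, a small barrier budget leaves clusters that mix almost as fast as expanders. For unbounded degree we have not found the optimal exponent of $\log n$, which lies between $1$ and $1.99$.

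## Appendix

### A. Proof of Proposition 1

For an interval $J\subseteq(0,1]$, put $\Psi(t)=|J\cap[0,t]|$. Along an edge $e$, the function $\Psi\circ d$ has derivative $\mathbf 1_J(d)\,d'$ almost everywhere. By (L1), (L2) and Cauchy–Schwarz, for almost every $p$,
$$\int\mathbf 1_J(d(p))\,|d'(p)|\,d\nu\le|J|\sqrt{r_e}.\tag{8}$$

By (L1), $\int\Psi(d(p))\,d\nu$ does not depend on $p$. Fubini's theorem therefore gives $\int\mathbf 1_J(d(p))\,d'(p)\,d\nu=0$ for almost every $p$. This holds simultaneously for all $J$ with rational endpoints. A finite signed measure vanishing on these intervals is zero, which proves (i).

The volume identity in (ii) follows from (L1). So does the fact that the edges leaving $S$ contribute exactly $\partial(S)$.

For an edge $e=xy$ inside $S$, take $J=(0,\epsilon)$ and integrate (8) along $e$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$\int|\mathbf 1_{S_d}(x)-\mathbf 1_{S_d}(y)|\,d\nu\le\sqrt{r_e}.$$
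These edges have total weight at most $\mathrm{vol}(S)$. By (L3) and Cauchy–Schwarz they contribute at most $\sqrt I\,\mathrm{vol}(S)$. ∎

### B. Proof of Proposition 2

We first record a *reparametrization rule*. Suppose $\hat d$ satisfies (L2) with resistance $\hat r_e$. Let $T:[0,1]\to[0,1]$ be continuous and piecewise smooth, with $T(0)=0$ and $0\le T'\le\Lambda$. Then $T\circ\hat d$ satisfies (L2) with resistance $\Lambda\hat r_e$, because $\int a(T)\,T'^2\le\Lambda\int a$.

*Construction.* We remove random level sets, as in correlated sampling [11]. Start with $R_1=S$. At step $j$, choose a function $g_j$ as follows.

- If $R_j$ is empty or a $\gamma$-cluster, let $g_j\equiv1$ on $R_j$ and on all edges.
- Otherwise, take a function violating Definition 1 and subtract a median with respect to counting measure. Its positive or negative part, suitably scaled, is a function $g_j:R_j\to[0,1]$ with
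$$\max g_j=1,\qquad|\mathrm{supp}\,g_j|\le|R_j|/2,\qquad\mathcal E_{R_j}(g_j)\le\gamma\sum_{x\in R_j}D_xg_j(x)^2.\tag{9}$$
Extend $g_j$ linearly on edges inside $R_j$, as a constant on edges with one endpoint in $R_j$, and by $1$ on the remaining edges.

Draw $\tau_j$ uniformly from $(0,2)$, independently of the past. Put $u_j=\tau_j/g_j^2\in(0,\infty]$ and $R_{j+1}=\{x\in R_j:u_j(x)>1\}$.

Stop after the first step of the first kind with $\tau_j<1$. Any other step with $\tau_j<1$ removes a vertex, so the expected number of steps is finite. For each step $i$, define
$$\hat d_i=\min\Big\{(1-u_i)_+,\ \min_{j<i}(u_j-1)_+\Big\},$$
with $\hat d_i=0$ on $S\setminus R_i$. This is a depth function on $S$. Its cell is empty, or lies in $\mathrm{supp}\,g_i$ with $g_i$ as in (9), or is the $\gamma$-cluster $R_i$.

*Property (L1).* Fix a point $p$, and call step $j$ *active* if $u_j(p)<2$. Given the past, this has probability $g_j(p)^2$. Conditionally on it, $u_j(p)$ is uniform on $(0,2)$.

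The process cannot stop before $p$ sees a value below $1$. The active values therefore have the law of an independent uniform sequence, up to the first value below $1$.

Almost surely exactly one $\hat d_i(p)$ is positive. It equals the minimum of $|1-u_j(p)|$ over these active values, so it exceeds $t$ with probability
$$\sum_{l\ge1}\Big(\frac{1-t}2\Big)^l=\frac{1-t}{1+t}.$$
Let $d_i=2\hat d_i/(1+\hat d_i)$, and let $\nu$ be the expected counting measure of the functions $d_i$. Then (L1) holds.

*Properties (L2) and (L3).* Where $\hat d_i$ is positive and differentiable, there is an active $j\le i$ with $\hat d_i=|1-u_j|$ and $|\hat d_i'|=|u_j'|\le4|g_j'|/g_j$. Conditioning on the past of each step gives
$$\mathbb E\sum_ia(\hat d_i)\,\hat d_i'^2\le16\,\mathbb E\sum_{j\text{ active}}a(|1-u_j|)\frac{g_j'^2}{g_j^2}\le16\Big(\int_0^1a\Big)\,\mathbb E\sum_jg_j'^2 .$$
Each $g_j'$ is constant along each edge. The reparametrization rule with $\Lambda=2$ gives (L2) with $r_e=32\,\mathbb E\sum_jg_j'^2$.

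A vertex $x\in R_j$ is removed at step $j$ with conditional probability $g_j(x)^2/2$, and each vertex is removed exactly once. By (9),
$$\sum_ew_er_e\le32\gamma\,\mathbb E\sum_j\sum_{x\in R_j}D_xg_j(x)^2=64\gamma\,\mathrm{vol}(S).\qquad∎$$

### C. Proof of Proposition 3

Since $\sigma(u+t,v+t)=\sigma(u,v)+t$, the number $Q(t)$ is the area of $\{\sigma>0\}\cap[0,1-t]^2$. Thus $Q$ is piecewise quadratic and $2$-Lipschitz, and $0\le T'\le2/Z$.

Fix a point $p$. Apply (L1) first to $d_2$ and then to $d_1$. Before division by $Z$, the pair $(d_1(p),d_2(p))$ has Lebesgue distribution on $(0,1]^2$. By the definition of $T$, the composed cover satisfies (L1).

For (L2), let $a\ge0$ be a test function and put $\hat d=\sigma(d_1,d_2)$. The set where $\sigma$ is not differentiable is null, so we may expand
$$\hat d'^2=\sigma_u^2\,d_1'^2+2\sigma_u\sigma_v\,d_1'd_2'+\sigma_v^2\,d_2'^2 .$$
Multiply by $a(\hat d)$ and integrate over $d_2$, then over $d_1$. Write $r_e(S)$ for the resistances of $\nu_S$.

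*The middle term* vanishes by Proposition 1(i), applied to $d_2$ with $d_1$ fixed.

*The first term* is at most $r_e(S)\iint a(\sigma)\,\sigma_u^2\,du\,dv$, by (L1) for $d_2$ and (L2) for $d_1$. There are three regions:

- Where $v\ge u+2b$ we have $\sigma=u$. This contributes at most $(1-2b)\int a$.
- Where $|u-v|<2b$ we have $\sigma_u=1/2$. The coordinates $(\sigma,u-v)$ have Jacobian $1$ in absolute value, so this contributes at most $b\int a$.
- Elsewhere $\sigma_u=0$.

Hence the first term is at most $(1-b)\,r_e(S)\int a$.

*The last term*, for fixed $d_1$, is bounded by (L2) for $d_2$. Since $0\le\sigma_v\le1$, it is at most
$$r_e(S_{d_1})\int a(\sigma)\,\sigma_v^2\,dv\le r_e(S_{d_1})\int a .$$

There are only finitely many sets $S_{d_1}$, so these bounds hold together for almost every $p$. Divide by $Z$ and apply the reparametrization rule. The composed cover satisfies (L2) with resistances
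$$\frac2{Z^2}\Big((1-b)\,r_e(S)+\int r_e(S_{d_1})\,d\nu_S\Big).$$
Summing with weights $w_e$ and using $\int\mathrm{vol}(S_{d_1})\,d\nu_S=\mathrm{vol}(S)$ gives (L3) with cost $2(2-b)Z^{-2}I$. ∎

### D. Proof of Proposition 4

Put $\ell=\lceil\log_2(40N)\rceil$, $\omega=2\pi\sqrt\ell$, $\eta=\gamma/20$ and $\gamma_i=\gamma(2-i/\ell)$. Start with $B_0=V$, $f_{-1}\equiv1$ and $\mu_{-1}=0$.

*Nested minimizers.* For $i=0,\dots,\ell$, let $U_i$ minimize $\lambda(X)+\gamma_i\ln|X|$ over nonempty $X\subseteq B_i$. Let $\mu_i=\lambda(U_i)$, and let $f_i\ge0$ attain it. By minimality, $f_i$ has support exactly $U_i$, and $Lf_i=\mu_if_i$ there.

Put $\chi_i=f_i/f_{i-1}$ on $U_i$ and zero elsewhere, and let $\epsilon_i=\mu_i-\mu_{i-1}$. By (1),
$$\mathcal E^{f_{i-1}}(\chi_i)=\epsilon_i\|f_i\|^2 .$$

We define $B_{i+1}$ by IMS localization [18] in the variable $\ln\chi_i$. Let $\varphi(t)=\sqrt{2/\omega}\,\sin(\pi t/\omega)$ on $[0,\omega]$ and zero elsewhere. Put $\psi_t=f_i\,\varphi(\ln\chi_i-t)$ on $U_i$ and zero elsewhere. Then $\int\|\psi_t\|^2dt=\|f_i\|^2$.

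For an edge $xy$ inside $U_i$,
$$\int(\psi_t(x)-\psi_t(y))^2dt\le(f_i(x)-f_i(y))^2+\frac{\pi^2}{\omega^2}f_i(x)f_i(y)\ln^2\frac{\chi_i(x)}{\chi_i(y)} .$$
For other edges the last term is absent. The inequality $pq\ln^2(p/q)\le(p-q)^2$ now gives
$$\int\mathcal E(\psi_t)\,dt\le\Big(\mu_i+\frac{\epsilon_i}{4\ell}\Big)\|f_i\|^2.\tag{10}$$
For $i<\ell$, choose a nonzero $\psi_t$ with Rayleigh quotient at most $\mu_i+\epsilon_i/(4\ell)$, and let $B_{i+1}\subseteq U_i$ be its support.

*Contraction.* Put $s=\ln(|U_i|/|U_{i+1}|)$. Minimality of $U_i$ gives $\epsilon_{i+1}\ge\gamma_is$. Comparing $U_{i+1}$ with $B_{i+1}$ gives $\epsilon_{i+1}\le\epsilon_i/(4\ell)+\gamma_{i+1}s$. Since $\gamma_{i+1}/\gamma_i\le1-1/(2\ell)$, we obtain $\epsilon_{i+1}\le\epsilon_i/2$.

Comparing $U_0$ with $V$ gives $\epsilon_0\le2\gamma N$. Hence $\epsilon_\ell\le\eta$ and
$$\lambda:=\mu_\ell+3\eta\le5\gamma N=5h^{-6}.$$

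*An obstacle problem.* Take $i=\ell$. The integral over $t$ of $\sum_{\mathrm{supp}\,\psi_t}f_\ell^2$ equals $\omega\|f_\ell\|^2$. By (10), some $\psi=\psi_t$, with support $B$, therefore satisfies
$$\mathcal E(\psi)-\lambda\|\psi\|^2+\frac\eta\omega\sum_{x\in B}f_\ell(x)^2<0 .$$
On $B$ each $\chi_i$ varies by a factor of at most $e^\omega$, and $f_\ell=\chi_0\cdots\chi_\ell$. Scale so that $\max_Bf_\ell=1$. Then $0\le\psi\le1$. Since $\ell\omega=O(\ln^{3/2}N)$, on $B$ we have
$$\frac\eta\omega f_\ell^2\ge\frac\eta\omega e^{-2(\ell+1)\omega}\ge\kappa .$$

Consequently $J(\psi)<0$, where
$$J(f)=\mathcal E(f)-\lambda\|f\|^2+\kappa\,|\mathrm{supp}\,f|$$
is a functional of Alt–Caffarelli type [3]. It is lower semicontinuous. Let $f$ minimize it among functions $0\le f\le1$ supported in $U_\ell$, and let $U=\mathrm{supp}\,f$. Since $J(f)<0$, the set $U$ is nonempty.

Varying one coordinate gives $Lf=\lambda f$ where $0<f<1$, and $Lf\le\lambda$ where $f=1$. At a maximum, $Lf\ge0$. This proves (ii).

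If $0<f(x)<1$, setting $f(x)$ to zero changes $J$ by at most $\Delta f(x)^2-\kappa$. Hence $f(x)^2\ge\kappa/\Delta$. Moreover,
$$0>J(f)=\sum_{f(x)=1}\big((Lf)(x)-\lambda\big)+\kappa|U|\ge-|\{f=1\}|+\kappa|U| .$$
This proves (i).

For $\chi$ as in (iii), minimality of $U_\ell$ gives $\mathcal E(f\chi)\ge(\mu_\ell+\gamma s)\|f\chi\|^2$. By (1) and (ii),
$$\mathcal E^f(\chi)\ge(\gamma s-3\eta)\|f\chi\|^2\ge\tfrac{\gamma s}2\|f\chi\|^2.\qquad∎$$

### E. Proof of Proposition 5

*Part (i).* Let $v(t)=|\{f>t\}|$ and $a=1/(2h^2+2)$. On $[1/2,1)$ the function $v$ varies by a factor of at most $e^{h^2}$. So for some integer $0\le j<h^2$, the level $t=1/2+ja$ satisfies $v(t)\le e\,v(t+a)$.

Let $\zeta=\min\{(f-t)_+,a\}$. It is a nondecreasing $1$-Lipschitz function of $f$, so
$$\mathcal E(\zeta)\le\langle\zeta,Lf\rangle\le\lambda a\,v(t).$$
It is nonconstant on at most $\Delta v(t)$ edges. By Cauchy–Schwarz,
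$$\int_t^{t+a}\partial(\{f>s\})\,ds=\sum_{xy\in E}|\zeta(x)-\zeta(y)|\le\sqrt{\Delta\lambda a}\;v(t).$$
Hence some $A'=\{f>s\}$, with $t\le s\le t+a$, has
$$\partial(A')\le e\sqrt{\Delta\lambda/a}\;|A'|\le\delta|A'|/4 .$$
This set contains $\{f=1\}$. By (5), the components of $G[A']$ with at most $K$ vertices hold at most half of $A'$. Deleting them gives $A$.

*Part (ii).* By (5) and Cheeger's inequality, $\lambda(X)\ge h^{-2}$ whenever $0<|X|\le K$.

Suppose the ball of radius $h^6$ about $x$ in $G[U]$ has at most $K$ vertices. Let $W_j$ be the sum of $f^2$ over the ball of radius $jh^2$. For $j<h^4$, let $\chi$ equal $1$ on that ball and decrease linearly with distance, reaching $0$ at radius $(j+1)h^2$. By (1) and Proposition 4(ii),
$$(h^{-2}-\lambda)W_j\le\mathcal E^f(\chi)\le\Delta h^{-4}W_{j+1}.$$
Thus $W_{j+1}\ge eW_j$. This gives $K\ge W_{h^4}\ge e^{h^4}\kappa/\Delta$, which is false. ∎

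### F. Proof of Proposition 6

The following lemma adapts the Gromov–Milman concentration argument [8] to the aggregated resistance of [21].

**Lemma 1.** *Let $s\ge\ln2$, and let each coordinate of $F:U\to\mathbb R^p$ have support of size at most $e^{-s}|U|$. Put $r_{xy}=|F(x)-F(y)|^2$ and $\bar r=k^{-1}\max_{\theta\in\Theta}\sum_e\theta_er_e$. Then every $\theta\in\Theta$ satisfies*
$$\sum_xm_\theta(x)|F(x)|^2\le\frac{h^5k\bar r}{\gamma s}.$$

*Proof.* On the edges with $r_{xy}>\bar r$, the sum of $f(x)f(y)$ is less than $k$. Otherwise the maximum would exceed $k\bar r$. These weights thus form an element of $\Theta$, and so the sum of $f(x)f(y)r_{xy}$ over these edges is at most $k\bar r$.

Put $u=|F|$, $\rho=\gamma s/2$ and $M(t)=\sum_{u(x)>t}f(x)^2$. The map $z\mapsto z(1-t/|z|)_+$ is $1$-Lipschitz and preserves zero coordinates. Apply it to $F$, and use Proposition 4(iii) in each coordinate. Only edges meeting $\{u>t\}$ contribute, so
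$$\rho\sum f^2(u-t)_+^2\le\bar r\,(\Delta M(t)+k).\tag{11}$$

If $\bar r=0$, then $F=0$. Otherwise put $R^2=4\Delta\bar r/\rho$. Then (11) gives $M(t+R)\le(M(t)+k)/4$. As $M(0)\le e^{2h^2}k$, we have $M(t)\le k$ at $t=2h^2R$.

Using $u^2\le2t^2+2(u-t)_+^2$ with (6) and (11),
$$\sum m_\theta u^2\le8kt^2+\frac{4h\Delta k\bar r}\rho\le\frac{264\,\Delta h^4k\bar r}{\gamma s}\le\frac{h^5k\bar r}{\gamma s}.\qquad∎$$

*Proof of Proposition 6.* For nonzero $g$ with $|\mathrm{supp}\,g|\le|U|/2$, let $s(g)$ be the largest number $2^j\ln2$, with $j\ge0$ an integer, that is at most $\ln(|U|/|\mathrm{supp}\,g|)$. There are at most $h$ possible values. It suffices to find $\theta\in\Theta$ at which all the affine functions
$$\Lambda_g(\theta)=\frac{h^6}\gamma\,\mathcal E^\theta(g)-s(g)\sum m_\theta g^2$$
are nonnegative.

The set $\Theta$ is compact and convex, and $\Lambda_{cg}=c^2\Lambda_g$. By the minimax theorem it is enough to make any given finite sum $\sum_i\Lambda_{g_i}$ nonnegative.

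Group the $g_i$ by the value of $s(g_i)$, and regard each group as one vector-valued function $F$. For each group take an element of $\Theta$ attaining the maximum in Lemma 1, and let $\theta$ be the average of these elements. Each group then has $\theta$-energy at least $k\bar r/h$. By Lemma 1, its contribution is nonnegative. ∎

### G. Proof of Theorem 2

We use the following case of [15, Corollary 1.5]. If $\sum_iv_iv_i^{\mathsf T}=I$ and $\|v_i\|^2\le\alpha$, then the indices split into two sets, on each of which the sum has norm at most $(1/\sqrt2+\sqrt\alpha)^2$. The iteration below follows [17].

**Lemma 2.** *Every weighted multigraph with Laplacian $L_0$ has a reweighted subgraph, with Laplacian $L'$, such that $\frac12L_0\preceq L'\preceq2L_0$ and its edges can be oriented with out-degree at most $C_1=2^{15}$.*

*Proof.* The *leverage* of an edge is its weight times its effective resistance. Discard loops and edges of weight zero, and put $\alpha=2^{-12}$. For $J$ large, split each edge into equal parallel copies with leverage in $[2^{-J-1}\alpha,\,2^{-J}\alpha]$.

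In rounds $j=0,\dots,J-1$, apply the quoted result on the range of the current Laplacian $L_j$. Keep one of the two sets and double its weights.

While $L_j\succeq L_0/2$, the current leverages are at most $\alpha_j=2^{j+1-J}\alpha$. The upper bounds for both sets give
$$(1-3\sqrt{\alpha_j})L_j\preceq L_{j+1}\preceq(1+3\sqrt{\alpha_j})L_j .$$
Since $\sum_j3\sqrt{\alpha_j}<1/4$, every $L_j$ lies between $L_0/2$ and $2L_0$.

Each surviving edge has leverage at least $\alpha/4$ with respect to $L'=L_J$. The leverages of the edges inside a vertex set $X$ sum to at most $|X|$, because their Laplacian is dominated by $L'$ and has rank at most $|X|$. So $X$ spans at most $2^{14}|X|$ edges. Repeatedly removing a vertex of least degree, and directing its remaining edges outward, gives the orientation. ∎

By carving, it suffices to find a nonempty $S$ that satisfies (7) and $\partial(S)\le\delta|S|$.

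*The case where (5) fails.* Let $X_0$ violate (5), and put $\beta=\delta/(2h^3)$. Let $S$ minimize $\partial(S)/|S|+\beta\ln|S|$ over nonempty subsets of $X_0$. Then $\partial(S)\le\delta|S|$.

For a nonempty $X\subsetneq S$, add the inequalities obtained by comparing $S$ with $X$ and with $S\setminus X$. They show that at least $\frac\beta2|X|\ln(|S|/|X|)$ edges join $X$ to $S\setminus X$. Cheeger's inequality in $G[S]$ gives (7) with the constant $\beta^2\ln2/(8\Delta)\ge\gamma_*$.

From now on assume (5), and take $\theta$ from Proposition 6.

*Construction.* Choose a maximal set of roots in $G[U]$ at pairwise distance greater than $2h^6$, and grow a breadth-first forest from them. Each tree has depth at most $2h^6$ and contains the ball of radius $h^6$ about its root. By Proposition 5(ii) and (6), its $m_\theta$-mass is at least $1$.

Split these trees into subtrees $P_a$ with masses in $[1,h]$. There are at most $4k$ of them. Each has diameter at most $4h^6$, at most $he^{4h^2}$ vertices, and at most $h$ terminals. Fix a *center* $z_a\in P_a$.

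Contract each $P_a$ in the $\theta$-weighted graph and apply Lemma 2. This gives an oriented graph $H$ with weighted degrees at most $2h$.

For each edge of $H$ from $P_a$ to $P_{a'}$, its *relay* is the path from $z_a$ to $z_{a'}$ through that edge and the two subtrees. It has at most $9h^6$ vertices. For each terminal in $P_a$, its *terminal path* is the path to $z_a$ in $P_a$.

Let $S\subseteq U$ consist of $A$, the centers, the relays and the terminal paths. Then
$$|S\setminus A|\le9h^6(4C_1+5)k\le\frac{\delta|A|}{2\Delta}.$$
Hence $\partial(S)\le\partial(A)+\Delta|S\setminus A|\le\delta|S|$.

*Comparison of energies.* For $g:S\to\mathbb R$, define $\tilde g$ on $U$ by $\tilde g=g(z_a)$ on $P_a$. The relays through any edge of $G$ have total $H$-weight at most $2h$. Lemma 2 and Cauchy–Schwarz along the relays give
$$\mathcal E^\theta(\tilde g)\le2\cdot9h^6\cdot2h\;\mathcal E_S(g)\le h^8\mathcal E_S(g).\tag{12}$$

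*Comparison of masses.* Join each $x\in S$ to a center within $G[S]$, using the first rule that applies:

- A vertex of $A$ goes within its block to the terminal, and then along the terminal path.
- A center stays put, and a vertex on a terminal path follows that path.
- Any other vertex follows one relay containing it, back to the center at the tail of that relay.

These routes have length at most $h^9$. The number ending at any one center is at most
$$h(3\Delta h^8+9h^6)+9C_1h^6+1\le h^{10}.$$

Each edge is used at most $2h^{10}$ times. Indeed, the portions inside blocks use it at most $3\Delta h^8$ times. Otherwise, an edge of $H$ is used at most $9h^6$ times. A tree edge of $P_a$ is used by at most $h^{10}$ routes ending at $z_a$. Any further route using it starts on the tree path between that edge and $z_a$, which leaves at most $4h^6+1$ possibilities.

Cauchy–Schwarz along the routes, together with $m_\theta(P_a)\ge1$, gives
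$$\|g\|^2\le h^{11}\sum m_\theta\tilde g^2+h^{20}\mathcal E_S(g).\tag{13}$$

*Conclusion.* Let $s=\ln(|S|/|\mathrm{supp}\,g|)$, so that $\ln2\le s\le N$.

Suppose $s>10h^2$. Then $|\mathrm{supp}\,\tilde g|\le he^{4h^2}e^{-s}|S|\le e^{-s/2}|U|$. Proposition 6, (12) and (13) give
$$\|g\|^2\le\frac{3h^{32}N}s\,\mathcal E_S(g).$$

Suppose instead that $s\le10h^2$. Let $c$ be a median of $\tilde g$ with respect to counting measure on $U$. Apply Proposition 6 to the positive and negative parts of $\tilde g-c$, with parameter $\ln2$. Then (12) and (13), applied to $g-c$, give $\|g-c\|^2\le2h^{32}N\,\mathcal E_S(g)$. Since $g$ vanishes on at least half of $S$,
$$\|g\|^2\le2\|g-c\|^2\le\frac{40h^{34}N}s\,\mathcal E_S(g).$$
In both cases (7) holds. ∎

## References

[1] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan, "Graph clustering using effective resistance," *Proc. ITCS*, 2018.

[2] N. Alon and B. Klartag, "Economical toric spines via Cheeger's inequality," *J. Topol. Anal.*, 2009.

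[3] H. W. Alt and L. A. Caffarelli, "Existence and regularity for a minimum problem with free boundary," *J. Reine Angew. Math.*, 1981.

[4] N. Bansal, A. Jambulapati, and T. Saranurak, "Expander decomposition with almost optimal overhead," arXiv:2602.15015, 2026.

[5] J. Dodziuk, "Difference equations, isoperimetric inequality and transience of certain random walks," *Trans. Amer. Math. Soc.*, 1984.

[6] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, 2006.

[7] O. Goldreich and D. Ron, "A sublinear bipartiteness tester for bounded degree graphs," *Combinatorica*, 1999.

[8] M. Gromov and V. D. Milman, "A topological application of the isoperimetric inequality," *Amer. J. Math.*, 1983.

[9] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: Good, bad and spectral," *J. ACM*, 2004.

[10] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, "Spherical cubes and rounding in high dimensions," *Proc. FOCS*, 2008.

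[11] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," *J. ACM*, 2002.

[12] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, 2014.

[13] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369, 2026.

[14] L. Lovász and R. Kannan, "Faster mixing via average conductance," *Proc. STOC*, 1999.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

[16] G. Moshkovitz and A. Shapira, "Decomposing a graph into expanding subgraphs," *Random Structures Algorithms*, 2018.

[17] S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets," *Proc. Amer. Math. Soc.*, 2016.

[18] B. Simon, "Semiclassical analysis of low lying eigenvalues, I," *Ann. Inst. H. Poincaré Sect. A*, 1983.

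[19] D. A. Spielman and S.-H. Teng, "Spectral sparsification of graphs," *SIAM J. Comput.*, 2011.

[20] L. Trevisan, "Approximation algorithms for unique games," *Theory Comput.*, 2008.

[21] L. Zhang, B. M. Sadler, R. S. Blum, and S. Bhattacharya, "Inter-cluster transmission control using graph modal barriers," arXiv:2010.04790, 2020.
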